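\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}^1}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\dg}{^\circ}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Maximal distance minimizers for long stadiums: waves, combs and antlers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A maximal distance minimizer for a compact set $M\subset\R^2$ and $r>0$ is a shortest compact connected set whose closed $r$-neighbourhood contains $M$. We take for $M$ a stadium, that is, the boundary of the $R$-neighbourhood of a segment of length $L$.

For every $R>r$ we prove that the minimal length is $\lambda(R/r)L+O(R)$ with an explicit function $\lambda$. For $1<R/r<1+\sqrt6-\sqrt2$, apart from two transition values $R_1\approx1.042$ and $R_2\approx1.500$, we prove that far from the two ends of the stadium every minimizer is locally close to one explicit periodic tree. This tree is a trapezoidal wave below $R_1$, a one-sided comb between $R_1$ and $R_2$, and a wave with antlers above $R_2$. We also obtain the asymptotic length of minimizers for any convex curve stretched in one direction.
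\end{abstract}

\maketitle

\section{Preliminaries}

\subsection{Introduction}
Let $M\subset\R^2$ be compact and let $r>0$. A set $\Sigma$ \emph{covers} $M$ if every point of $M$ is at distance at most $r$ from $\Sigma$. Put
\[
\ell_r(M):=\min\{\HH(\Sigma)\colon \Sigma \text{ is compact, connected and covers } M\},
\]
and call the sets that attain the minimum \emph{minimizers}. The problem was studied in this form by Paolini and Stepanov~\cite{PS} and by Miranda, Paolini and Stepanov~\cite{MPS}. We use the following standard facts.
\begin{itemize}
\item[(a)] Minimizers exist and contain no loops~\cite{PS}. A continuum of finite length is locally connected and arcwise connected~\cite{EH}, so two points $x,x'$ of a minimizer $\Sigma$ are joined in it by a unique arc $\Sigma[x,x']$.
\item[(b)] A minimizer of positive length lies in the convex hull of $M$, since otherwise the projection onto the hull would shorten it.
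\end{itemize}

The local structure of planar minimizers is well understood~\cite{GT}, and there are general estimates of $\ell_r(M)$ in terms of $\beta$-numbers~\cite{AGN}. The minimizers themselves are known in few cases; see the survey~\cite{CTs}. Cherkashin and Teplitskaya~\cite{CT} proved that if $M$ is a closed convex curve with radius of curvature at least $R>5r$, then every minimizer is a \emph{horseshoe}: an arc parallel to $M$, continued by two tangent segments. Rectangles with small $r$ were treated in~\cite{CGSTr}. In both cases the minimizer follows $M$ and has one gap.

The paper~\cite{CT} also shows that this picture can fail. For a long stadium with $R$ close to $r$, a chain of tripods serving both straight sides at once is shorter than any horseshoe. A periodic competitor that works for $R<1.75r$ is given in~\cite{CGST}. What the minimizers are in this regime is asked in \cite[Problem~5.2]{CGST}, \cite[Section~7]{CGSTr} and \cite[Question~1.2]{T}. To our knowledge, the optimal length per unit length of the stadium was not known for any ratio $R/r>1$ at which horseshoes lose. The difficulty is that the number of branching points may grow with the length of the stadium, so the possible topologies cannot be listed.

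We find this optimal length for all $R>r$. We also find the shape of minimizers far from the ends whenever the optimal length is less than that of the two sides, except at two values of $R/r$. There are three periodic phases. In the middle one the two sides of the stadium are served in different ways, although the problem is symmetric. We do not describe minimizers near the ends, and hence not for short stadiums.

Subsection~\ref{steiner} explains where the method comes from, and Subsection~\ref{notation} fixes the notation. Section~\ref{main} states the results, and Subsection~\ref{outline} derives the theorems from a sequence of lemmas. The lemmas are proved in Section~\ref{proofs}.

\subsection{Steiner problem}\label{steiner}
A Steiner tree is a shortest connected set containing given points. By Maxwell's formula~\cite{GP}, its length is a sum of scalar products of these points with the unit vectors of the edges ending at them. A related lower bound comes from attaching a vector to each region cut out by a network, so that the vectors of adjacent regions differ by at most $1$. This is the idea of the paired calibrations of Lawlor and Morgan~\cite{LM}, and the vectors form a reciprocal figure in the sense of Maxwell~\cite{Max}. Exact Steiner trees for periodic sets on two parallel lines were found in~\cite{CG,DHW}; there the points to be connected are prescribed.

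We use reciprocal figures that depend on the topology of the competitor. The covering condition turns into the requirement that the figure bounce off two parallel walls. The main step is to construct a sharp figure for \emph{every} topology, which we do by solving an auxiliary concave maximization problem.

\subsection{Notation}\label{notation}
\begin{itemize}
\item $B_t(X)$ is the open $t$-neighbourhood of $X$, and $e(\gamma):=(\cos\gamma,\sin\gamma)$. The abscissa of a point $Z$ is $Z_x$. Numerical angles are written in degrees, but derivatives are taken in radians.
\item The \emph{stadium} is $M_L:=\partial B_R([0,L]\times\{0\})$, $L>0$. It consists of the \emph{top} and \emph{bottom sides} $[0,L]\times\{\pm R\}$ and two \emph{caps}. Its \emph{axis} is $\R\times\{0\}$.
\item We put
\[
g:=\sqrt6-\sqrt2=4\sin15\dg=\frac1{\cos15\dg},\qquad a_*:=1-\frac{\sqrt3}2,\qquad G(a):=\sqrt{1+4a^2},
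\]
so that $G(a_*)=g$.
\item For $\mu\in[0,1]$ we put $\theta:=\arccos(1-\mu)$, $\psi:=\arccos\mu$, $V(\mu):=(g+G(\mu))/2$ and
\[
W(\mu):=\begin{cases}
\dfrac1{\cos(\theta/2)}=(1-\mu/2)^{-1/2}, & \mu\le 1/2,\\[3mm]
\dfrac1{\sin\theta}\Big(1+2\sin\dfrac{120\dg-\theta-\psi}2+2\sin\dfrac{\theta-60\dg}2\Big), & \mu\ge1/2.
\end{cases}
\]
\end{itemize}

\section{Main results}\label{main}

\begin{lemma}\label{func}
\begin{itemize}
\item[(i)] On $(a_*,\sqrt3/2]$ the function $W-V$ has exactly two zeros, $\mu_1\in(0.15,0.16)$ and $\mu_2\in(0.84,\cos32\dg)$. It is negative between them and positive elsewhere.
\item[(ii)] The function $\rho$ equal to $V$ on $[\mu_1,\mu_2]$ and to $W$ on the rest of $[0,1]$ is continuous, strictly increasing and convex, with $\rho(0)=1$ and $\rho(1)=1+g$.
\item[(iii)] For $\mu\in[\mu_2,1)$ one has $0.8<W'(\mu)\sin\psi<1.02$.
\item[(iv)] For $\mu\in[\sqrt3/2,1)$ one has $2W(\mu)-g>2+4\sin\frac{30\dg-\psi}2$.
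\end{itemize}
\end{lemma}

Put $R_1:=\rho(\mu_1)\approx1.042$, $R_2:=\rho(\mu_2)\approx1.500$ and $R_3:=1+g\approx2.035$. Define a continuous function $\lambda$ by
\[
\lambda(t):=\begin{cases}
1,&0\le t\le1,\\
3-2/t^2,&1\le t\le R_1,\\
1+\frac12\sqrt{(2t-g)^2-1},&R_1\le t\le R_2,\\
1+W^{-1}(t),&R_2\le t\le R_3,\\
2,&t\ge R_3.
\end{cases}
\]
Thus $\lambda=1+\rho^{-1}$ on $[1,R_3]$.

\begin{theorem}\label{length}
For all $R>r>0$ and $L>0$,
\[
\lambda(R/r)L-4R\le\ell_r(M_L)\le\lambda(R/r)L+11R .
\]
\end{theorem}

\begin{definition}\label{pattern}
Let $r=1$, $1<R<R_3$ and $\mu=\rho^{-1}(R)$. The \emph{pattern} $\Pi$ is the following periodic tree (Fig.~\ref{fig}).
\begin{itemize}
\item \emph{Wave}, $R\le R_1$. Put $\omega=\theta/2$. Horizontal segments of length $2\sin\omega\tan^2\omega$ lie alternately at the heights $\pm(R-\cos\omega)$. Consecutive ones are joined by segments making the angle $\theta$ with the axis.
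\item \emph{Comb}, $R_1\le R\le R_2$. Put $\chi=\arctan2\mu$. Take the regular tripod with ends $(0,R-\cos\chi)$ and $(\pm\sin15\dg,-R+\cos15\dg)$. Repeat it with period $2\sin\chi$, and join the neighbouring lower ends of consecutive tripods by horizontal segments.
\item \emph{Antlers}, $R\ge R_2$. Put $J=(0,R)$, $\gamma_1=(120\dg-\theta+\psi)/2$, $\gamma_2=(\theta-60\dg)/2$ and
\[
K_1=J+(-\sin\gamma_1,-\cos\gamma_1),\qquad K_2=J+(\sin\gamma_2,-\cos\gamma_2).
\]
Let $Z$ be the point from which $K_1$ and $K_2$ are seen in the directions $e(\theta+60\dg)$ and $e(\theta-60\dg)$. The ray from $Z$ in the direction $-e(\theta)$ meets the axis at $O$. The ray from $K_1$ in the direction $e(180\dg-\psi)$ meets $\R\times\{R\}$ at $Q$, and $T\in[K_1Q]$ satisfies $|TQ|=1$. The point $F$ has the height of $K_2$ and the abscissa $2O_x-Q_x$. Take the orbit of
\[
[OZ]\cup[ZK_1]\cup[K_1T]\cup[ZK_2]\cup[K_2F]
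\]
under the group generated by the central symmetry about $O$ and the reflection in the vertical line through $F$.
\end{itemize}
For general $r$ the pattern is obtained by scaling. A \emph{copy} of $\Pi$ is a horizontal translate of $\Pi$ or of its reflection in the axis.
\end{definition}

\begin{figure}[h]
\begin{center}
\begin{tikzpicture}[scale=0.8]
\draw[gray] (0,1.04)--(5.94,1.04) (0,-1.04)--(5.94,-1.04);
\foreach \k in {0,...,9}
 \draw[thick,red] (0.594*\k,0.078)--++(0.045,0)--++(0.252,-0.157)--++(0.045,0)--++(0.252,0.157);
\begin{scope}[xshift=6.6cm]
\draw[gray] (0,1.3)--(6.152,1.3) (0,-1.3)--(6.152,-1.3);
\foreach \x in {0.769,2.307,3.845,5.383}
 \draw[thick,red] (\x-0.769,-0.334)--(\x-0.259,-0.334)--(\x,-0.185)--(\x+0.259,-0.334)--(\x+0.769,-0.334) (\x,-0.185)--(\x,0.661);
\end{scope}
\begin{scope}[xshift=2.106cm,yshift=-3.5cm]
\draw[gray] (-2.106,1.602)--(10.53,1.602) (-2.106,-1.602)--(10.53,-1.602);
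\foreach \a/\s in {0/1,4.212/-1,8.424/1}
 \foreach \t in {0,180}
  \draw[thick,red,xshift=\a cm,xscale=\s,rotate=\t] (0,0)--(0.047,0.47)--(0.39,0.624)--(2.106,0.624) (0.047,0.47)--(-0.332,0.743)--(-1.206,1.166);
\end{scope}
\end{tikzpicture}
\caption{The wave ($R=1.04r$), the comb ($R=1.3r$) and the antlers ($R=1.6r$).}\label{fig}
\end{center}
\end{figure}

\begin{theorem}\label{shape}
Let $1<R/r<R_3$ and $R/r\notin\{R_1,R_2\}$. For all $\delta,D>0$ there is a constant $C=C(R,r,\delta,D)$ with the following property. For every $L$, every minimizer $\Sigma$ for $M_L$ and every $t\in[C,L-C]$ there is a copy $\Pi'$ of the pattern such that, with $S=[t-D,t+D]\times\R$,
\[
\Sigma\cap S\subset B_\delta(\Pi')\qquad\text{and}\qquad\Pi'\cap S\subset B_\delta(\Sigma).
\]
\end{theorem}

The same function $\lambda$ governs elongated convex curves in general, for instance long ellipses.

\begin{corollary}\label{convex}
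Let $K$ be a planar convex body whose projection onto the axis is $[0,1]$, and let $w(x)$ be the length of its vertical chord with abscissa $x$. Put $K_L=\{(Lx,y)\colon (x,y)\in K\}$. Then for every fixed $r>0$
\[
\lim_{L\to\infty}\frac{\ell_r(\partial K_L)}L=\int_0^1\lambda\Big(\frac{w(x)}{2r}\Big)\,dx .
\]
\end{corollary}

\subsection{The outline of the proof}\label{outline}
By scaling we assume $r=1$. The upper bound comes from the patterns.

\begin{lemma}\label{upper}
Each pattern is well defined, has edges of positive length and covers the lines $\R\times\{\pm R\}$. Its \emph{density}, that is, its length per period divided by the period, equals $1+\mu$. It belongs to a smooth family of connected periodic trees covering these lines, parametrized by the period.
\end{lemma}

For the lower bound, fix $\mu\in(0,1)$ with $\rho(\mu)\le R$, taking $\mu=\rho^{-1}(R)$ if $R<R_3$. Let $\Sigma$ be a minimizer for $M_L$, and let $\eps>0$ be such that $L/\eps$ is an integer. The points $(j\eps,\pm R)\in M_L$ are called \emph{nodes}. In their cyclic order they are the vertices of an abstract polygon. It has \emph{horizontal sides} and two more sides, which correspond to the caps.

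To each side of the polygon we attach a \emph{terminal}: a point of $\Sigma$ nearest to the midpoint of the corresponding arc of $M_L$. The terminal of a horizontal side is within $1+\eps$ of both its nodes.

\begin{lemma}\label{skeleton}
\begin{itemize}
\item[(i)] If $x_1,\dots,x_4\in\Sigma$ are nearest points to four distinct points of $M_L$ listed in cyclic order, then $\Sigma[x_1,x_3]$ meets $\Sigma[x_2,x_4]$.
\item[(ii)] There are a triangulation $\TT$ of the polygon and a point of $\Sigma$ for each triangle with the following property. For an edge $E$ of $\TT$, let $\Sigma_E$ be the arc of $\Sigma$ joining the points of the two triangles at $E$ or, if $E$ is a side, the point of its triangle and its terminal. Then these arcs, which may be degenerate, do not overlap.
\end{itemize}
\end{lemma}

The union of the arcs $\Sigma_E$ is the \emph{skeleton}. The triangles having nodes on both sides of the stadium form a chain from the left cap to the right one. Split this chain into maximal \emph{fans} of consecutive triangles with a common \emph{apex}, the apex being the node of the triangle that is alone on its side.

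The apexes $Q_1,\dots,Q_n$ lie alternately on the two sides. Let $Q_0Q_1$ and $Q_nQ_{n+1}$ be the sides of the polygon corresponding to the caps. Then the $i$-th fan lies between the edges $Q_{i-1}Q_i$ and $Q_iQ_{i+1}$. Let $k_i$ be the number of its triangles. We regard everything in $\TT$ between these two edges as belonging to this fan.

Let $z_0,z_n$ be the terminals of the caps. For $0<i<n$ let $z_i$ be the midpoint of the arc $\Sigma_{Q_iQ_{i+1}}$. These points cut the skeleton into $n$ parts. Add every component of the rest of $\Sigma$ to one part to which it is attached. We obtain connected sets $\Sigma^1,\dots,\Sigma^n$ whose lengths add up to $\HH(\Sigma)$.

The next lemma adapts the reciprocal figure to the sequence $(k_i)$.

\begin{lemma}\label{angles}
There are angles $\theta_0,\dots,\theta_n\in[\theta_{\min},\theta]$, where $\theta_{\min}>0$ depends only on $\mu$, and numbers $b_0,\dots,b_{n+1}\ge0$ with $b_0=b_{n+1}=0$, such that
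\[
\cos\theta_i=\cos\theta+b_i+b_{i+1},\qquad \theta_{i-1}+\theta_i\le k_i\cdot60\dg .
\]
If $b_i>0$, then $k_i\le2$, $\theta_{i-1}+\theta_i=k_i\cdot60\dg$ and $b_i\le\mu-a_*$.
\end{lemma}

In an auxiliary plane, the vertical lines with abscissas $(1+\mu)/2$ and $-(1+\mu)/2$ are called the \emph{top} and the \emph{bottom wall}. Put $a_i=\mu-b_i$ and $h_i=\sin\theta_i$. Let $p_i$ be the point between the walls with ordinate $-\sum_{j<i}h_j$ and at distance $a_i$ from the wall named after the side of $Q_i$. The horizontal distance between $p_i$ and $p_{i+1}$ is $1+\mu-a_i-a_{i+1}=\cos\theta_i$. Hence $|p_ip_{i+1}|=1$.

\begin{definition}
A \emph{diagram} assigns a \emph{label} $u(Q)\in\R^2$ to each node, so that $u(Q_i)=p_i$ and $|u(Q)-u(Q')|\le1$ for every edge $QQ'$ of $\TT$. It also assigns to each horizontal side $QQ'$ a point $w$ of the wall named after its side of the stadium. The broken lines $u(Q),w,u(Q')$ over the horizontal sides of the $i$-th fan form its \emph{route}, which leads from $p_{i-1}$ to $p_{i+1}$. The length of the route is denoted by $\Lambda_i$.
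\end{definition}

We define a convex function $\varphi$ on $(-\infty,\mu]$. If $\mu\le a_*$, let $\varphi\equiv\rho(\mu)$. Otherwise put $\mu_0=\min(\mu,\mu_2)$ and
\[
\varphi(a)=g+\sigma(a-a_*)\ \text{ for }a\le\mu_0,\qquad \varphi=W\ \text{ on }(\mu_0,\mu],\qquad\text{where }\sigma:=\frac{\rho(\mu_0)-g}{\mu_0-a_*}.
\]
By Lemma~\ref{func}, $\varphi(\mu)=\rho(\mu)$ and $\varphi\ge\rho\ge W$ on $[a_*,\mu]$. Also $1\le\varphi(a_i)\le R$ for all $i$.

\begin{lemma}[central Lemma]\label{central}
There is a diagram such that for all $i=1,\dots,n$
\[
\Lambda_i\le\Phi_i:=h_{i-1}\big(R-\varphi(a_i)+\varphi(a_{i-1})\big)+h_i\big(R-\varphi(a_i)+\varphi(a_{i+1})\big).
\]
\end{lemma}

Let $\xi_i$ be the abscissa of $Q_i$. Let $f_i$ be the label of the top end of $Q_iQ_{i+1}$ minus the label of its bottom end, so $f_i=(\cos\theta_i,\pm h_i)$. Put
\[
U_i:=\langle f_i,z_i\rangle+a_i\xi_i+a_{i+1}\xi_{i+1}-h_i\big(\varphi(a_{i+1})-\varphi(a_i)\big).
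\]
This quantity is invariant under the reflection in the axis, and a horizontal shift by $t$ increases it by $(1+\mu)t$.

\begin{lemma}\label{balance}
One has $\HH(\Sigma^i)=U_i-U_{i-1}+d_i-\eps\Lambda_i$, where the \emph{defect} $d_i$ satisfies $d_i\ge\Phi_i-\Lambda_i\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{length}]
The connected set $\Sigma^i\cup\Sigma^{i+1}$ comes within distance $1$ of both sides. Hence $(n-1)(2R-2)\le2\HH(\Sigma)$, and $n$ is bounded independently of $\eps$. Since $\Lambda_i\le4R$, the sum $\eps\sum\Lambda_i$ tends to $0$ with $\eps$.

We have $\xi_0=\xi_1=0$ and $|z_0|\le R+1$, so $|U_0|\le2R$. In the same way $|U_n-(1+\mu)L|\le2R$. Summing the identities of Lemma~\ref{balance} gives
\begin{equation}\label{total}
\HH(\Sigma)\ge(1+\mu)L-4R+\sum_i d_i-\eps\sum_i\Lambda_i .
\end{equation}
Let $\eps\to0$ and, if $R\ge R_3$, let $\mu\to1$. This proves the lower bound.

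For $R\ge R_3$ the upper bound is given by $M_L$ itself. For $R<R_3$, averaging over shifts gives a copy of $\Pi$ whose part in $[0,L]\times\R$ has length at most $(1+\mu)L$. Add to this part the two caps and their vertical diameters. The result is connected and covers $M_L$, and the added length is $(2\pi+4)R<11R$.
\end{proof}

Now let $R$ be as in Theorem~\ref{shape} and let $L\ge1$. We always choose $\eps$ so small that $\eps+\eps\sum\Lambda_i\le1/L$. Then~\eqref{total} gives
\begin{equation}\label{sumd}
\sum_i d_i\le15R+1 .
\end{equation}

\begin{lemma}\label{bounded}
The diameters of the sets $\Sigma^i$ are bounded by a constant depending only on $R$.
\end{lemma}

Consider a sequence of minimizers with $L\to\infty$; we omit its index. A sequence of numbers $j$ of fans is called \emph{good} if $j\to\infty$, $n-j\to\infty$ and $d_{j+i}\to0$ for every fixed integer $i$. The \emph{crossings} of a pattern are its segments making the angle $\theta$ with the axis in the wave, those making the angle $30\dg$ in the comb, and the images of the doubled segment $[OZ]$ in the antlers.

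\begin{lemma}\label{rigid}
Let $j$ be good, and shift horizontally so that $\xi_j=0$. Along a subsequence, for every fixed $i$, the objects $\Sigma^{j+i}$, $z_{j+i}$, $Q_{j+i}$, $\theta_{j+i}$, $b_{j+i}$ converge. The limit sets form a copy of $\Pi$, and the limits of the points $z_{j+i}$ are the midpoints of its consecutive crossings. At least one of $b_j,b_{j+1}$ tends to $0$. If $b_j\to0$, then the limit of $(z_j,Q_j,Q_{j+1},\theta_j,b_{j+1})$ is determined by $R$, up to the reflection in the axis.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{shape}]
Take any sequence of minimizers and numbers $t$ with $t\to\infty$ and $L-t\to\infty$. It suffices to show that a subsequence of $\Sigma-(t,0)$ converges locally to a copy of $\Pi$.

Choose $i_0$ such that $\Sigma^{i_0}$ contains a point with abscissa $t$. By Lemma~\ref{bounded}, $i_0\to\infty$ and $n-i_0\to\infty$. We shall prove that $i_0$ is good. Lemma~\ref{rigid} then finishes the proof. Indeed, the apexes on each side are ordered from left to right, so by Lemma~\ref{bounded} fans with distant numbers stay away from any fixed window.

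By~\eqref{sumd} and the pigeonhole principle there are good sequences $j$ and $j'$ with $i_0-j\to\infty$ and $j'-i_0\to\infty$. Apply Lemma~\ref{rigid} to both. Increasing them by $1$ if needed, we may assume that $b_j,b_{j'}\to0$. Then $\Delta:=\xi_{j'}-\xi_j\to\infty$. Up to $o(1)$ and a possible reflection, the data defining $U_j$ and $U_{j'}$ differ by the shift by $\Delta$. Lemma~\ref{balance} therefore gives
\[
\sum_{j<i\le j'}\HH(\Sigma^i)=(1+\mu)\Delta+\sum_{j<i\le j'}d_i+o(1).
\]

We now build a competitor. The set $\Sigma':=\bigcup_{i\le j}\Sigma^i$ covers the arc of $M_L$ to the left of $Q_j$ and $Q_{j+1}$, except possibly for two end pieces of length $\eps/2$. To see this, suppose that a point lying between two of the midpoints on this arc has a nearest point $x\notin\Sigma'$. Then $\Sigma[x,z_n]$ misses the arc joining the two corresponding terminals, contrary to Lemma~\ref{skeleton}(i). The same holds for $\Sigma'':=\bigcup_{i>j'}\Sigma^i$ on the right. If $Q_j$ and $Q_{j'}$ lie on different sides, reflect $\Sigma''$ in the axis.

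Let $P_0$ be the period of $\Pi$. Choose an integer $N$ with $P:=\Delta/N=P_0+O(1/\Delta)$. Insert between $\Sigma'$ and $\Sigma''$ exactly $N$ periods of the tree with period $P$ from Lemma~\ref{upper}, cut at midpoints of crossings. By Theorem~\ref{length} the density in this smooth family is minimal at $P_0$. So the inserted piece has length $(1+\mu)\Delta+o(1)$.

At both junctions the mismatch is $o(1)$. We close it by two short segments. Any point still uncovered is within $1+o(1)$ of one of boundedly many points of the new set. We cover all such points by adding small circles about the latter, each with one radius. These additions have total length $o(1)$.

Minimality of $\Sigma$ now gives $\sum_{j<i\le j'}d_i\to0$. Hence $i_0$ is good.
\end{proof}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{func}]
On $[a_*,1/2]$ we have $V''>0.7>0.39>W''$, so $V-W$ is strictly convex there. It vanishes at $a_*$. The values
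\[
\begin{array}{c|cccc}
\mu&0.15&0.16&0.84&\cos32\dg\\\hline
W&1.03975&1.04257&1.4908&1.5040\\
V&1.03965&1.04261&1.4952&1.5021
\end{array}
\]
give (i) on $(a_*,1/2]$.

For $\mu\ge1/2$ put $A=120\dg-\theta-\psi$, $B=\theta-60\dg$, $t=1/\sin\psi$ and $v=1/\sin\theta\le t$. Then $W=Nv$ with $N=1+2\sin\frac A2+2\sin\frac B2$. Concavity of $\arccos$ on $[0,1]$ gives $A,B\in[0,30\dg]$. Moreover $A'=t-v$, $B'=v$, $v'=-(1-\mu)v^3$ and $v''>0$. Consequently
\[
0.965t\le N'\le t,\qquad N\le1+\frac\pi3-\psi\le1+2.1\Big(\mu-\frac12\Big).
\]

Let $z=\mu-1/2\in[0,1/4]$. By convexity, $N\le1+1.3z$, $v\le1.155-0.48z$ and $V\ge1.224+0.707z$. So $V-W\ge0.069-0.315z+0.624z^2>0$.

For $\mu\ge3/4$ we have $W'=N'v-(1-\mu)Nv^3\ge0.965t-0.43>1$, whereas $V'\le\sqrt3/2$ for $\mu\le\sqrt3/2$. Together with the table, this proves (i).

For $\mu\ge0.84$ we have $t>1.84$, $v<1.014$, $|v'|<0.17$ and $(1-\mu)Nv^3<0.29$. Hence $0.8t<0.965t-0.29\le W'<1.02t$, which is (iii). In the same range $A''\ge\mu t^3$, $B''=v'$ and $A'^2+B'^2\le t^2$. Therefore
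\[
W''\ge N''v+2N'v'\ge0.81t^3-0.13t^2-0.17-0.34t>0 .
\]
So $\rho$ is convex on each of its three pieces, and near $\mu_1$ and $\mu_2$ it is the maximum of two convex functions. As $W'(0)>0$, we get (ii).

Finally, $A+B=30\dg+(30\dg-\psi)$. For $\psi\le30\dg$, concavity of the sine gives $N\ge1+2\sin15\dg+2\sin\frac{30\dg-\psi}2$. Since $W>N$ for $\mu<1$, this is (iv).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{upper}]
We use that if the ends of one segment are within distance $1$ of the ends of another, then each segment covers the other.

{\sc Wave.} Here $R=1/\cos\omega$. A crossing has horizontal extent $\sin\omega(1-\tan^2\omega)$ and length $\sin\omega(1+\tan^2\omega)$. So the gap between consecutive upper horizontal segments is $2\sin\omega$, and the point of the top line above its middle is at distance $1$ from both ends of the gap. This gives the covering. The density is $1+2\sin^2\omega=1+\mu$. To get the family, keep the horizontal extent of the crossings, and vary $\omega$ in the heights $\pm(R-\cos\omega)$ and in the gap $2\sin\omega$.

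{\sc Comb.} Here $2R=g+1/\cos\chi$, and $\chi>15\dg$ because $\mu>0.15$. The vertical edge has length $2R-\cos\chi-\cos15\dg-\sin15\dg/\sqrt3$. This increases with $\mu$ and exceeds $0.006$ at $\mu=0.15$. The upper ends cover the top line. The point $(0,-R)$ is at distance $1$ from both lower ends, so the horizontal segments cover the bottom line. Since $\cos15\dg+(2-\sqrt3)\sin15\dg=g$, the length per period is
\[
2\sin\chi+2R-\cos\chi-g=2\sin\chi\,(1+\tfrac12\tan\chi)=2\sin\chi\,(1+\mu).
\]
To get the family, vary $\chi$ with $R$ fixed.

{\sc Antlers.} We keep the notation $A,B,N$ of the previous proof. We have $\psi<33\dg$, $\theta>80.7\dg$ and $90\dg-\theta\le\psi/2$. In the triangle $K_1ZK_2$ the angle at $Z$ is $120\dg$, the angle at $K_1$ is $75\dg-\theta/2-\psi/4\in(21\dg,30\dg]$, and $|K_1K_2|=2\sin(15\dg+\psi/4)<0.8$. So the triangle is nondegenerate and $|ZK_2|<1/2$.

It follows that the distance from $Z$ to the top line is between $0.96$ and $1.25<R$, and that $0<Z_x-O_x<0.2$. Also $|K_1Q|=\cos\gamma_1/\sin\psi>1$ and $-Q_x=\cos(A/2)/\sin\psi>1.77$. Hence $F_x>(K_2)_x$, and all edges have positive length. The edge $[TK_1]$ covers $[QJ]$, and $[K_2F]$ covers the top line from $J$ to the abscissa $F_x$. The covering follows by symmetry.

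Write the length of each of the five edges as the scalar product of its vector with its direction. Use the identities $e(\theta+60\dg)+e(\theta-60\dg)=e(\theta)$ and
\begin{equation}\label{kinks}
e(\theta+60\dg)-e(180\dg-\psi)=2\sin\tfrac A2\,(J-K_1),\qquad e(\theta-60\dg)-e(0)=2\sin\tfrac B2\,(J-K_2).
\end{equation}
The total length is
\[
\langle e(\theta),J-O\rangle-\mu Q_x+F_x-N=(1+\mu)(O_x-Q_x)+R\sin\theta-N=(1+\mu)(O_x-Q_x).
\]
A period has width $4(O_x-Q_x)$ and contains four such pieces. To get the family, move $Q$ along the top line and adjust $T$ and $F$ accordingly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{skeleton}]
(i) Extend $\Sigma[x_1,x_3]$ and $\Sigma[x_2,x_4]$ by the segments joining the points $x_j$ to the corresponding points of $M_L$. By~(b) we get two curves in a closed disc with interlaced ends on its boundary, so they have a common point $z$. If $z\in\Sigma$, it lies on both arcs. Otherwise $z$ lies on two of the segments and is interior to at least one of them. Then $z$ has only one nearest point in $\Sigma$, so the two segments end at the same point of $\Sigma$.

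(ii) List the terminals $x_0,\dots,x_m$ in cyclic order. For an interval $I\subset\{1,\dots,m\}$ let $z_I$ be the last common point of the arcs from $x_0$ to $x_a$, $a\in I$. Call distinct $a,c\in I$ equivalent if $\Sigma[z_I,x_a]$ and $\Sigma[z_I,x_c]$ overlap. If $a<b<c$ and $a,c$ are equivalent, then (i) applied to $x_0,x_a,x_b,x_c$ shows that $b$ is equivalent to them. So the classes are intervals. If $|I|\ge2$, there are at least two classes, by the choice of $z_I$.

Thus $I$ splits into two intervals such that the arcs from $z_I$ to the terminals of the first meet those to the terminals of the second only at $z_I$. Split $\{1,\dots,m\}$ repeatedly in this way. Each interval corresponds to the edge that cuts off its sides from the polygon. Each splitting corresponds to a triangle, to which we give the point $z_I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{angles}]
Maximize $\sum_{i=0}^n(\sin\theta_i-\theta_i\cos\theta)$ over the polytope
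\[
\theta_i\ge0\quad(0\le i\le n),\qquad\theta_{i-1}+\theta_i\le\frac\pi3\min(k_i,3)\quad(1\le i\le n).
\]
Let $b_1,\dots,b_n\ge0$ be Lagrange multipliers of the second group of constraints, and put $b_0=b_{n+1}=0$. Then $\cos\theta_i-\cos\theta\le b_i+b_{i+1}$, with equality if $\theta_i>0$. In particular $\theta_i\le\theta<90\dg$.

If $b_i>0$, the corresponding constraint is an equality, so $k_i\le2$. One of $\theta_{i-1},\theta_i$ is then at least $30\dg$, whence $b_i\le\cos30\dg-\cos\theta=\mu-a_*$.

Let $\theta_i<60\dg$. If $b_i>0$, then $\theta_{i-1}\ge60\dg-\theta_i>0$, so $b_i\le\cos(60\dg-\theta_i)-\cos\theta$. The same applies to $b_{i+1}$. Hence
\[
\cos\theta_i-\cos\theta\le2\max\{0,\cos(60\dg-\theta_i)-\cos\theta\}.
\]
At $\theta_i=0$ this reads $\mu\le\max\{0,2\mu-1\}$, which is false. By continuity it is false for all $\theta_i$ below some $\theta_{\min}(\mu)>0$.
\end{proof}

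\begin{proof}[Proof of Lemma~\ref{balance}]
Let $E=QQ'$ be an edge of a triangle, oriented clockwise. Let $z$ be the point of this triangle and $z'$ the other end of $\Sigma_E$. Put $I_E=\langle u(Q)-u(Q'),z'-z\rangle$. This number is the same for both triangles at $E$, and $I_E\le\HH(\Sigma_E)$. We apply this to the $i$-th fan, regarded as a polygon whose sides $Q_{i-1}Q_i$ and $Q_iQ_{i+1}$ have the terminals $z_{i-1}$ and $z_i$. The point of each triangle cancels in the sum of the $I_E$, so
\[
\sum_EI_E=\langle f_i,z_i\rangle-\langle f_{i-1},z_{i-1}\rangle+\sum_{QQ'}\langle u(Q)-u(Q'),x\rangle .
\]
The last sum is over the horizontal sides, oriented clockwise, and $x$ is the terminal of the side. Each of its terms equals
\[
\langle u(Q)-w,x-Q\rangle+\langle w-u(Q'),x-Q'\rangle+\big[\langle w,Q'-Q\rangle+\langle u(Q),Q\rangle-\langle u(Q'),Q'\rangle\big].
\]
The square brackets add up to $a_{i+1}\xi_{i+1}-a_{i-1}\xi_{i-1}+R(h_{i-1}+h_i)$. This gives the required identity, with $d_i$ the sum of the following nonnegative terms:
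\begin{itemize}
\item[(D1)] $\Phi_i-\Lambda_i$;
\item[(D2)] the length of the part of $\Sigma^i$ outside the skeleton;
\item[(D3)] $\HH(\Sigma_E\cap\Sigma^i)-I_E$, for each edge $E$ of the fan;
\item[(D4)] $(1+\eps)|u(Q)-w|+\langle u(Q)-w,x-Q\rangle$ and $(1+\eps)|w-u(Q')|+\langle w-u(Q'),x-Q'\rangle$, for each horizontal side.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of the central Lemma}\label{cl}
The fans share only the labels $p_i$, so we treat them one at a time. We may assume $R=\rho(\mu)$, since $\Phi_i$ increases with $R$. By symmetry let the apex $Q_i$ lie on the bottom side and let $\alpha:=\theta_{i-1}\ge\alpha':=\theta_i$. Write $k=k_i$ and $b=b_i$.

The \emph{depth} of a label is its distance from the top wall. The point $P(\gamma):=p_i+e(\gamma)$ has depth $1+b-\cos\gamma$. We have $p_{i-1}=P(\alpha)$ and $p_{i+1}=P(-\alpha')$.

Let $N_0=Q_{i-1},N_1,\dots,N_k=Q_{i+1}$ be the top nodes joined to $Q_i$. We call the edges $N_{j-1}N_j$ \emph{bases}. The nodes strictly between the ends of a base form its \emph{pocket}. A node of a pocket is joined only to nodes of the same pocket and to the ends of its base.

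\medskip
{\sc Bases of unit length.} Suppose that the ends of a base have labels $p,p'$ with $|pp'|=1$ and with depths $y<1$ and $y-\sin\tau\ge0$, where $0\le\tau\le60\dg$. Put
\[
s=\sin\tau,\qquad h=\cos\tau,\qquad m=y-s/2,\qquad\beta=\arccos y\le90\dg-\tau .
\]
We label the pocket so that the route from $p$ to $p'$ has length at most a number $c=c(y,\tau)$, defined as follows.
\begin{itemize}
\item[(I)] $\beta\ge30\dg+\tau/3$. Let $w$ be the point of the wall that minimizes $|pw|+|wp'|$. Give it to all nodes of the pocket and all horizontal sides behind the base. Then $c=hG(m/h)$. The longer segment has length $cy/(2m)$. This is at most $1$ because $3y-4y^3=\sin(3\beta-90\dg)\ge s$.
\item[(II)] $30\dg-\tau\le\beta<30\dg+\tau/3$. Do the same with the point $w$ of the wall that is at distance $1$ from $p$, on the side of $p'$. The angle $wpp'$ is $90\dg-\tau-\beta\in[0,60\dg]$. So $|wp'|\le1$ and $c=1+2\sin\frac{90\dg-\tau-\beta}2$.
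\item[(III)] $\beta<30\dg-\tau$. Let $pp'p''$ be the equilateral triangle pointing to the wall. Its vertex $p''$ has positive depth, and $\beta':=\arccos(y-s)<30\dg+\tau$. Let $w,w'$ be the points of the wall at distance $1$ from $p$ and $p'$ respectively, on the side of $p''$. Give the label $p''$ to the third node of the triangle behind the base. Give $w$ to all nodes and sides between this node and the end labelled $p$, and $w'$ to those on the other side. The route $p,w,p'',w',p'$ has length
\[
c=2+2\sin\frac{30\dg-\tau-\beta}2+2\sin\frac{30\dg+\tau-\beta'}2 .
\]
If the pocket is empty, use the shorter route $p,w,p'$.
\end{itemize}
In all cases the labels of adjacent nodes are within distance $1$. The function $c$ is continuous. For $\tau>0$ we have the identity
\begin{equation}\label{ym}
hy-m=(1-h)\big(\tfrac12\cot\tfrac\tau2-y\big),
\end{equation}
which shows that $m/h\le y$ whenever $y\le\sqrt3/2$.

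\medskip
{\sc Fans with $b=0$.} The point $P(0)$ lies on the wall. If $\alpha>60\dg$, then $k\ge2$. In this case put $u(N_1)=P(\alpha-60\dg)$ and treat the base $N_0N_1$ by the construction in~(II). It is applicable, since $y=1-\cos\alpha$ and $\tau=\alpha-30\dg$ satisfy $30\dg-\tau\le\beta\le90\dg-\tau$. If $\alpha'>60\dg$, then $k\ge3$, and we do the same at the other end of the fan. Give $P(0)$ to all remaining nodes and horizontal sides.

The inequalities $\alpha+\alpha'\le k\cdot60\dg$ and $\alpha,\alpha'<90\dg$ show that adjacent nodes have labels within distance $1$. We have $a_{i-1}=1-\cos\alpha$ and $a_{i+1}=1-\cos\alpha'$, so the definition of $W$ gives
\begin{equation}\label{free}
\Lambda_i=W(a_{i-1})\sin\alpha+W(a_{i+1})\sin\alpha' .
\end{equation}
This is at most $\Phi_i=\varphi(a_{i-1})\sin\alpha+\varphi(a_{i+1})\sin\alpha'$. Indeed, by Lemma~\ref{angles} either $a_{i\pm1}\in[a_*,\mu]$, or $\mu\le a_*$ and $a_{i\pm1}=\mu$.

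\medskip
{\sc Fans with $b>0$.} Here $\mu>a_*$, $k\le2$ and $\alpha+\alpha'=k\cdot60\dg$. If $k=2$, put $u(N_1)=P(\alpha-60\dg)$. All bases now have unit length, and we treat them by (I)--(III). The first base has $\tau=\alpha-30\dg$. The second one, if $k=2$, has $\tau=\alpha'-30\dg$. For each base,
\begin{equation}\label{yb}
y=1+b-\cos(30\dg+\tau).
\end{equation}
Let $\mathcal C$ be the sum of the numbers $c$ over the bases, so that $\Lambda_i\le\mathcal C$.

We record one observation. If $k=2$ and the same construction is made with $b=0$, then
\begin{equation}\label{limit}
\mathcal C\le W(1-\cos\alpha)\sin\alpha+W(1-\cos\alpha')\sin\alpha'.
\end{equation}
Indeed, each base is then either of type~(I), whose route is the shortest one touching the wall, or is treated as in~\eqref{free}.

The central Lemma now follows from Lemma~\ref{fan} below. First we estimate a single base. Put
\[
\sigma_V(y):=\frac{G(y)-g}{2(y-a_*)} .
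\]
This function is increasing, and $\sigma_V(\cos32\dg)<0.654$. In particular $\sigma<0.654$.

\begin{lemma}\label{base}
Let $b\ge0$ and $0\le\tau\le60\dg$, and suppose that the number $y$ given by~\eqref{yb} lies in $(a_*,\mu_2]$. Then
\[
c(y,\tau)\le gh+\sigma_V(y)H,\qquad\text{where }H:=2bh+\tfrac{\sqrt3}2(1-h)(1+2h)>0 .
\]
Equality holds only for $\tau=0$.
\end{lemma}

\begin{proof}
For $\tau=0$ both sides equal $G(y)$. Let $\tau>0$. Type~(III) does not occur, because $y<\sqrt3/2$. From~\eqref{yb} we get $m=1+b-\frac{\sqrt3}2h>a_*$ and
\begin{equation}\label{H}
H=2(m-a_*h)-2(1-h)\big(m-\tfrac{\sqrt3}4\big)=2h(y-a_*)-\kappa,\qquad\kappa:=hs-\tfrac{\sqrt3}2(1-h)\ge0 .
\end{equation}

{\sc Type} (I). Put $v=m/h\in(a_*,y)$. In terms of the second divided difference of $G$,
\[
g+2\sigma_V(y)(v-a_*)-G(v)=(v-a_*)(y-v)\,G[a_*,v,y].
\]
By~\eqref{ym} and~\eqref{H},
\[
\frac{gh+\sigma_V(y)H-c}{1-h}=(v-a_*)\big(\tfrac12\cot\tfrac\tau2-y\big)G[a_*,v,y]-2\sigma_V(y)\big(m-\tfrac{\sqrt3}4\big).
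\]
This is positive if $m\le\sqrt3/4$. Since $G''$ decreases, $G[a_*,v,y]\ge G[a_*,\frac{\sqrt3}2,\frac{\sqrt3}2]>0.565$. So for $m>\sqrt3/4$ it suffices to check that
\[
\tfrac12\cot\tfrac\tau2-y>2.34\,\frac{m-0.433}{m-0.134}.
\]
We use $y<0.85$ and $y\le\cos(30\dg+\tau/3)$. For $\tau\ge39\dg$ these give $m<0.42<\sqrt3/4$. For smaller $\tau$ they give the following bounds.
\[
\begin{array}{c|cccc}
\tau&y\le&m\le&\text{left side}\ge&\text{right side}\le\\\hline
(0,24\dg]&0.85&0.85&1.50&1.37\\
{[24\dg,33\dg]}&0.789&0.585&0.89&0.79\\
{[33\dg,39\dg]}&0.755&0.483&0.65&0.34
\end{array}
\]

{\sc Type} (II). Here $32\dg<\beta<30\dg+\tau/3$, so $\tau>6\dg$. Also $\cos(30\dg+\tau)\ge1-y>0.15$, so $\tau<52\dg$. By~\eqref{H} it suffices to prove that
\[
S(\beta,\tau):=\Gamma\cos\tau-0.654\,\kappa-1-2\sin\frac{90\dg-\tau-\beta}2>0,\qquad\Gamma:=\sqrt{3+2\cos2\beta},
\]
for $6\dg\le\tau\le52\dg$ and $32\dg\le\beta\le30\dg+\tau/3$. In this region $\Gamma>1.68$, $|\Gamma'|<1.2$ and $\Gamma''=5/\Gamma^3-\Gamma<-0.62$. Hence $\partial_\beta^2S<-0.62\cos52\dg+\frac12\sin26\dg<0$. It remains to consider $S_0(\tau):=S(32\dg,\tau)$ and $S_1(\tau):=S(30\dg+\tau/3,\tau)$.

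We have $-\Gamma\cos\tau-0.654\kappa''\le1.308\sin2\tau-1.11\cos\tau<0.64$. Therefore $S_0''<0.64+0.22<1$ and $S_1''<0.64+0.64+0.39<2$. On an interval of length at most $10\dg$, the functions $S_0$ and $S_1$ can thus fall below their linear interpolants by less than $0.004$ and $0.008$ respectively. The following lower bounds finish the proof.
\[
\begin{array}{c|cccccc}
\tau&6\dg&15\dg&24\dg&33\dg&42\dg&52\dg\\\hline
S_0\ge&0.016&0.024&0.019&0.011&0.005&0.007\\
S_1\ge&0.016&0.025&0.027&0.032&0.052&0.100
\end{array}\qedhere
\]
\end{proof}

\begin{lemma}\label{fan}
Let $b>0$, $k\le2$, $\alpha+\alpha'=k\cdot60\dg$ and $0<\alpha'\le\alpha<90\dg$. Put $y=1+b-\cos\alpha$ and $y'=1+b-\cos\alpha'$, and suppose that $y\le\mu$. Then
\[
\mathcal C\le\Phi:=(\sin\alpha+\sin\alpha')\big(\varphi(\mu)-\varphi(\mu-b)\big)+\varphi(y)\sin\alpha+\varphi(y')\sin\alpha' .
\]
Equality is possible only if $k=1$, $\alpha=\alpha'=30\dg$ and $y=\mu\in[\mu_1,\mu_2]$.
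\end{lemma}

\begin{proof}
Put $a=y-b=1-\cos\alpha$. By convexity, $\varphi(\mu)-\varphi(\mu-b)\ge\varphi(y)-\varphi(a)$. Hence $\Phi-\mathcal C\ge D$, where
\[
D:=(\sin\alpha+\sin\alpha')\big(\varphi(y)-\varphi(a)\big)+\varphi(y)\sin\alpha+\varphi(y')\sin\alpha'-\mathcal C .
\]

{\sc Case} 1: $y\le\mu_2$. Then $\varphi$ is affine up to $y$, and $D+\mathcal C=\Psi(\alpha)-\Psi(-\alpha')$ with
\[
\Psi(\gamma):=\big(g+\sigma(2b+\tfrac{\sqrt3}2-\cos\gamma)\big)\sin\gamma .
\]
A direct computation gives $\Psi(\pm\tau+30\dg)-\Psi(\pm\tau-30\dg)=gh+\sigma H$. So $D$ is the sum of $gh+\sigma H-c$ over the bases. Since $\sigma\ge\sigma_V(\mu_0)\ge\sigma_V(y)$, Lemma~\ref{base} gives $D\ge0$. This argument also applies when $b=0$ and $y=\mu_2$.

If $\Phi=\mathcal C$, then $\tau=0$ for every base, so $k=1$ and $\alpha=30\dg$. Moreover $\sigma=\sigma_V(y)$, so $y=\mu_0$ and $\rho(\mu_0)=V(\mu_0)$. Finally $\varphi(\mu)-\varphi(\mu-b)=\sigma b$, which forces $\mu\le\mu_2$.

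{\sc Case} 2: $y>\mu_2$ and no base is of type (III). Keep $\alpha,\alpha'$ fixed and decrease $b$ until $y=\mu_2$ or $b=0$. No base becomes of type~(III). At the end $D\ge0$. If $y=\mu_2$, this is Case~1. If $b=0$, then $\alpha>60\dg$, so $k=2$ and $\alpha'>30\dg$, and we use~\eqref{limit} and $W\le\varphi$.

It remains to see that $dD/db>0$ along the way. Put $t=(1-y^2)^{-1/2}>1.84$. For a base of type~(I), $dc/db=G'(m/h)\le\sqrt3<t$ by~\eqref{ym}. For a base of type~(II), $dc/db\le t$ directly. By Lemma~\ref{func}(iii),
\[
\frac{dD}{db}>0.8\,t\,(2\sin\alpha+\sin\alpha')-kt .
\]
The sum $2\sin\alpha+\sin\alpha'$ is at least $1.5$ for $k=1$ and at least $2.5$ for $k=2$. Hence $D>0$.

{\sc Case} 3: some base is of type (III). This is impossible for $k=2$. Indeed, the first base then has $\tau\ge30\dg$. For the second one put $\eta=\alpha-60\dg$; then $y'=y-\sqrt3\sin\eta<\cos\eta$, while type~(III) requires $y'>\cos\eta$.

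So $k=1$. Put $\delta=\beta'-\beta\ge0$. Since $\beta+\beta'<60\dg$, we have $s=\cos\beta-\cos\beta'\le\delta/2$. Concavity of the sine and Lemma~\ref{func}(iv) give
\[
\mathcal C\le2+4\sin\Big(\frac{30\dg-\beta}2-\frac\delta4\Big)<2W(y)-g-\delta\cos15\dg .
\]
As $\sin\alpha+\sin\alpha'=h$, it follows that
\[
D>\delta\cos15\dg-(1-h)(2W(y)-g)-h\,(\varphi(a)-g)-\big(\varphi(y)-\varphi(y')\big)\sin\alpha' .
\]
We have $2W(y)-g<3.04$, $1-h\le0.54s^2$ and $\varphi(a)-g=\sigma\big(\frac s2+\frac{\sqrt3}2(1-h)\big)$. Also $\sin\alpha'\le\frac12-\frac{\sqrt3}2s$, and $\varphi(y)-\varphi(y')\le1.02\,\delta$ by Lemma~\ref{func}(iii) and $\sigma<0.654$. So the three subtracted terms add up to at most
\[
s(1.95s+0.327)+\delta(0.51-0.883s)\le\delta(0.674+0.092s)\le0.72\,\delta .
\]
Hence $D>0$.
\end{proof}

\subsection{Proofs of the remaining statements}
We use one more property of the diagram just constructed. The nodes of a fan split into at most eight groups of consecutive nodes, with a constant label on each group. The edges of $\TT$ joining two given groups follow one another, so their arcs form a single arc of $\Sigma$, which we call a \emph{link}. Let $l$ be the length of a link, $\zeta$ its suitably oriented chord, and $f$ the difference of the two labels. By (D2) and (D3),
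\begin{equation}\label{link}
l-\langle f,\zeta\rangle\le d_i ,
\end{equation}
and the part of $\Sigma^i$ outside the links has length at most $d_i$.

\begin{proof}[Proof of Lemma~\ref{bounded}]
All labels on a route have depth in $[0,\mu]$. So for a link between two groups on the same side of the stadium, $|f_x|\le\mu<1$. For the arcs of the edges $Q_iQ_{i\pm1}$ we have $|f_x|\le\cos\theta_{\min}<1$. In both cases $\langle f,\zeta\rangle\le|f_x|l+2R$, and~\eqref{link} with~\eqref{sumd} bounds $l$.

At most three other links remain in the fan. They come from the edges $Q_iN_j$ with $0<j<k$. For them $f=e(\gamma)$ with $|\gamma|\le30\dg$, so~\eqref{link} gives $\zeta_x\ge l-C$ with $C=C(R)$. These links lie, with the same orientation, on the arc joining the terminals of the two sides of the polygon at $Q_i$. The rest of that arc has bounded length by the previous paragraph, and its ends are at a bounded distance from $Q_i$. So the sum of their $\zeta_x$ is bounded above, and their lengths are bounded too.
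\end{proof}

\begin{proof}[Proof of Lemma~\ref{rigid}]
Renumber the fans so that $j=0$. By Lemma~\ref{bounded} and a diagonal argument, we may assume that for each $i$ the side of $Q_i$ and the number $\min(k_i,4)$ are eventually constant. We may also assume that the angles, the multipliers, the differences of labels, the links and the nodes at the ends of the groups converge. We denote the limits by the same letters.

{\sc The limit diagram.} By (D1), $\Phi_i-\Lambda_i\to0$. If $b_i>0$, then Lemma~\ref{fan} shows that $R_1<R<R_2$, $k_i=1$, $\theta_{i-1}=\theta_i=30\dg$ and $b_{i\pm1}=0$.

Consequently, for $R<R_1$ and for $R>R_2$ all $b_i$ vanish and all $\theta_i$ equal $\theta$. Each multiplier is then eventually zero before the limit as well, because either $\mu\le a_*$ or $2\theta\notin\{60\dg,120\dg\}$. For $R>R_2$ we also get $k_i\ge3$.

Let $R_1<R<R_2$, and suppose that $b_i=b_{i+1}=0$. Then $\theta_i=\theta>30\dg$ and $\theta_{i-1}\ge30\dg$, so $k_i\ge2$. Now \eqref{free} or~\eqref{limit}, together with $W(\mu)<\varphi(\mu)$, contradicts $\Phi_i-\Lambda_i\to0$. So the $b_i$ are alternately $0$ and $\mu-a_*$, and all $\theta_i$ equal $30\dg$.

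{\sc The limit set.} By~\eqref{link}, a link with $|f|<1$ shrinks to a point, and a link with $|f|=1$ tends to a possibly degenerate segment in the direction $f$, with convergence of lengths. The rest of $\Sigma^i$ has vanishing length. By (D4), each nonzero segment of a route fixes the unit vector from the corresponding node to the corresponding terminal. Let $v_i\ge0$ be the horizontal extent of the limit of $\Sigma_{Q_iQ_{i+1}}$. This limit is a segment making the angle $\theta_i$ with the axis.

Consider a fan with $b_i=0$ and $\theta_{i-1}=\theta_i=2\omega<60\dg$. Its route is $P(2\omega),P(0),P(-2\omega)$. Its first and last terminals are at distance $\cos\omega$ from the side of the stadium, and at horizontal distance $\sin\omega$ from $Q_{i-1}$ and $Q_{i+1}$ respectively, towards each other. There are two possibilities.
\begin{itemize}
\item If $k_i\ge2$, these terminals are joined by a horizontal segment of length $s_i\ge0$, and the two slanted segments start at them. We put $t_i=0$.
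\item If $k_i=1$, the terminals coincide. They are joined by a vertical segment of length $t_i\ge0$ to the common end of the two slanted segments. We put $s_i=0$.
\end{itemize}
Thus $s_it_i=0$.

{\sc Wave.} All fans are of this form, with $\omega=\theta/2$. Comparing heights gives $v_i\tan\theta=2R-2\cos\omega-t_i-t_{i+1}$. Hence $v_i\le\sin\omega(1-\tan^2\omega)$. The two terminals next to $Q_i$ are $2\sin\omega$ apart, so $v_{i-1}+s_i+v_i=2\sin\omega$. It follows that $s_i>0$ for all $i$. Therefore all $t_i$ vanish, and we get the wave.

{\sc Comb.} Say $b_i=0$ for even $i$. The even fans are of the above form, with $\omega=15\dg$. An odd fan has one base, of type~(I) with $\tau=0$ and $y=\mu$. Its first and last terminals coincide, at distance $\cos\chi$ from the side and at horizontal distance $\sin\chi$ from both $Q_{i\pm1}$. A vertical segment joins this point to the common end of the slanted segments.

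Comparing the two terminals next to $Q_i$, we get for odd $i$
\[
v_{i-1}+v_i=2\sin15\dg,\qquad v_{i-1}-v_i=\sqrt3\,(t_{i+1}-t_{i-1}),
\]
and for even $i$ we get $v_{i-1}+s_i+v_i=2\sin\chi$. Thus for even $i$
\[
s_i+\tfrac{\sqrt3}2\,(t_{i+2}-2t_i+t_{i-2})=2\sin\chi-2\sin15\dg>0 .
\]
The sequence $t_i$ is bounded. If its supremum were positive, an index with $t_i$ close to the supremum would have $s_i=0$ and would violate this equation. So all $t_i$ vanish, and we get the comb.

{\sc Antlers.} Take a fan with its apex on the bottom side, and put $J=N_1$ and $Q=Q_{i-1}$. By (D4) and~\eqref{kinks}, the two terminals next to $J$ are placed relative to $J$ as $K_1$ and $K_2$ in Definition~\ref{pattern}. The terminal following $Q$ is $T=Q-e(180\dg-\psi)$.

Let $Z$ be the point of the first triangle of the fan. The links with $|f|=1$ lead from $Z$ to $K_1$ in the direction $e(\theta+60\dg)$, from $K_1$ to $T$ in the direction $e(180\dg-\psi)$, and from $Z$ to $K_2$ in the direction $e(\theta-60\dg)$. Here an absent link counts as a degenerate segment. These conditions determine $Z$, $T$ and $Q$ relative to $J$.

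The other half of the fan is the mirror image, and a horizontal segment joins the two points $K_2$. Points $Z$ of consecutive fans are joined by segments making the angle $\theta$ with the axis. Finally, the fans $i-1$ and $i+1$ share the node $Q_i$, which determines the length of the horizontal segment of the $i$-th fan. We get the antlers.

In all three cases the arcs $\Sigma_{Q_iQ_{i+1}}$ tend to the crossings, and the positions of the nodes $Q_i$ have been determined along the way. This gives the remaining assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{convex}]
Fix $\delta\in(0,r)$. Split $[0,1]$ into finitely many intervals $I$ on which the upper and the lower boundary functions of $K$ oscillate by less than $\delta$. Over $LI$, the two arcs of $\partial K_L$ are within $\delta$ of two horizontal segments. Denote the distance between these segments by $w_I$; it differs from $w$ on $I$ by at most $2\delta$.

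Cover each such pair of segments with the radius $r-\delta$, by Theorem~\ref{length} or, if $w_I\le2(r-\delta)$, by the middle segment. Join the pieces and cover the two ends of $\partial K_L$ by sets of length bounded in $L$. This gives
\[
\ell_r(\partial K_L)\le L\sum_I|I|\,\lambda\Big(\frac{w_I}{2(r-\delta)}\Big)+O(1).
\]

Conversely, take the part of a minimizer over $LI$. After adding segments and arcs of bounded total length, it becomes connected and covers the corresponding stadium with the radius $r+\delta$. Apply Theorem~\ref{length} or, if $w_I\le2(r+\delta)$, project onto the axis. Summing over $I$ gives
\[
\ell_r(\partial K_L)\ge L\sum_I|I|\,\lambda\Big(\frac{w_I}{2(r+\delta)}\Big)-O(1).
\]
Let $L\to\infty$ and then $\delta\to0$, using the continuity of $\lambda$.
\end{proof}

\end{document}
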